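\documentclass[review]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\DP}{\mathrm{DP}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Sub-Gaussian posterior concentration and optimal rates for Bayesian learning with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Bayes' rule, with no tempering, truncation or sample splitting, can learn from heavy-tailed data at the rates available for Gaussian data.
The prior is a Dirichlet process conditioned on a second moment bound, and it depends on neither the sample size nor the confidence level.
We prove that its posterior and its predictive distribution have sub-Gaussian deviations at all confidence levels, assuming only two moments.
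Under a multi-scale Bernstein's condition of order $\alpha$, the Bayes estimator attains the optimal rate $(\log(1/\delta)/n)^{1/(2-\alpha)}$ on finite-dimensional hypothesis classes of arbitrary shape with several optimal hypotheses.
In linear regression with finite-variance errors, its excess risk at high confidence is at most $2\sigma^2\log(1/\delta)/n$, up to a factor arbitrarily close to one.
No estimator does better, even when the errors are Gaussian.
\end{abstract}

\begin{keyword}
Bayesian learning \sep posterior concentration \sep heavy-tailed loss \sep Dirichlet process \sep Bernstein condition
\end{keyword}

\end{frontmatter}

\section{Introduction}

A posterior concentration theorem contains two rates.
One describes how the error decreases with the sample size $n$, and the other how it grows when the guarantee must hold with probability $1-\delta$ for small $\delta$.
Heavy tails can damage both.

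On the frequentist side, it is known that this damage can be avoided.
Two moments suffice to estimate a mean with the sub-Gaussian error $\sqrt{\log(1/\delta)/n}$ \cite{catoni,dllo,lm19}, and similar guarantees hold for regression and risk minimization \cite{hsu,lm20,ll20}.
The estimators are designed for the purpose from truncations, medians or tournaments, and most of them take $\delta$ as an input.

Ho, Nguyen, Dinh and Nguyen \cite{ho} pointed out that Bayesian methods lack a comparable theory.
They analyzed the generalized posterior obtained by exponentiating the empirical loss, under the multi-scale Bernstein's condition of \cite{dinh}.
If the class has complexity $\mc{C}$, the loss has $p\ge4\mc{C}$ moments and the smallest Bernstein order is $\alpha$, their exponent is essentially $(1-2\sqrt{\mc{C}/p})/(2-\alpha)$, and their constant is polynomial in $1/\delta$.
For linear regression in dimension $d$ with Student errors, their rate beats $n^{-1/2}$ when there are more than $16d$ degrees of freedom.
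They asked for results that need only low-order moments, and for sharp upper and lower bounds.
A better analysis of the same posterior cannot close the gap to the frequentist results, because its deviations really are polynomial (see Section \ref{sec:reg}).
The question is therefore whether some Bayesian procedure can close it.

We show that an ordinary posterior does.
We put a Dirichlet process prior on the unknown distribution, condition it on a second moment bound, and minimize the posterior expected risk.
The posterior and the predictive distribution turn out to be sub-Gaussian at every confidence level (Theorem \ref{thm:post}).
As a consequence, the Bayes estimator has the optimal exponent $1/(2-\alpha)$ and the optimal dependence on $\delta$, with two moments and no factor $\log n$ (Theorem \ref{thm:rate}).
These bounds allow some observations to be replaced by an adversary.
If no moment bound is known, a soft version of the prior loses only an arbitrarily slowly growing function of $1/\delta$ (Corollary \ref{cor:scale}).
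For linear regression, we come arbitrarily close to the leading constant of the Gaussian model (Theorem \ref{thm:reg}).

\paragraph{Related work}
Rates for generalized posteriors with unbounded losses are given in \cite{gm,syring}.
Exponential confidence or robustness has been obtained by changing the updating rule: truncating the losses \cite{ac,holland}, taking a median of subset posteriors \cite{minsker}, or replacing the likelihood by robust tests \cite{bb}.
For the unconditioned Dirichlet posterior, exponential bounds are available for bounded functions \cite{belomestny}.
Imposing moment constraints on the Dirichlet process \cite{ferguson} or the Bayesian bootstrap \cite{rubin} is an established modelling idea \cite{lazar,bornn}, but we know of no sub-Gaussian guarantee for it.
The closest frequentist methods search for one reweighting of the sample with a small second moment matrix \cite{dkp,hlz}, whereas our posterior averages over all such reweightings.
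Sharp constants for means are studied in \cite{catoni,vpz} in dimension one, and in \cite{ghp} in higher dimensions, where combining one-dimensional estimates costs an extra factor.
No such factor arises here, since our estimates are the integrals of a single probability measure.
Chaining of robust mean estimates appears in \cite{bartl}.
The sources of our technical tools are credited where we use them.

\section{Mathematical framework}
\label{sec:math}

Let $D=(Z_1,\ldots,Z_n)$ be independent samples from a distribution $P$ on a Polish space $\mc{Z}$.
We write $Qf=\int f\,dQ$ for any measure $Q$.
For symmetric matrices, $\preceq$ is the semidefinite order and $\|\cdot\|$ is the operator norm.

The tails are described by a measurable map $A$ from $\mc{Z}$ to the positive semidefinite $d\times d$ matrices, which we call the \emph{envelope}.
For a measurable function $f$, let
\[
\|f\|_A=\inf\left\{\sqrt{\tr V}:V\succeq0,\ f(z)^2\le\tr(VA(z))\ \text{for all }z\right\}.
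\]
We will repeatedly use the fact that, for any measure $Q$,
\begin{equation}
QA\preceq sI_d\quad\Longrightarrow\quad Qf^2\le s\|f\|_A^2.
\label{eq:second}
\end{equation}
For example, if $A(z)=zz^\top$ and $f(z)=v^\top z$, then $\|f\|_A\le|v|$.

\begin{Assumption}[Second moment bound]
$PA\preceq I_d$.
\label{as:mom}
\end{Assumption}

This is our only condition on the tails.
Some knowledge of the scale is necessary for one estimator to be sub-Gaussian at all confidence levels \cite{dllo}.

Let $G$ be a probability measure on $\mc{Z}$.
We denote by $\DP(G)$ the Dirichlet process with base measure $G$, and by $\DP_D=\DP(G+\sum_i\delta_{Z_i})$ its usual posterior.
A draw from $\DP_D$ has the form
\begin{equation}
Q=w_0Q_0+\sum_{i=1}^nw_i\delta_{Z_i},
\label{eq:rep}
\end{equation}
where $w$ is uniform on the simplex and $Q_0\sim\DP(G)$ is independent of $w$.
Put $\mc{M}_c=\{Q:QA\preceq cI_d\}$ and fix $\epsilon\in(0,1]$.
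Our prior is $\DP(G)$ conditioned on $\mc{M}_{1+\epsilon}$.
By Bayes' rule, its \emph{posterior} and its \emph{predictive distribution} are
\[
\Pi_D=\DP_D(\,\cdot\mid\mc{M}_{1+\epsilon}),\qquad\hat P_D=\int Q\,\Pi_D(dQ).
\]

\begin{Assumption}[Regularity condition for prior]
$GA\preceq I_d$.
\label{as:prior}
\end{Assumption}

This makes the prior and all posteriors well defined (Lemma \ref{lem:support} in the Appendix).
No relation between $G$ and $P$ is required.
We define the \emph{effective dimension}
\[
r=1+\tr(PA)+\tr(GA)\le2d+1.
\]

Next, let $\mc{H}$ be a hypothesis class, with losses $\ell_h=\ell(\cdot,h)$, risk $R(h)=P\ell_h$ and optimal risk $\gamma^*=\inf_{\mc{H}}R$.
Only differences of losses matter, so we may subtract the loss of one fixed hypothesis from all the others to make these integrals finite.
Let $h_Q$ be a minimizer of $h\mapsto Q\ell_h$.
We suppose that minimizers exist and are chosen measurably.
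The \emph{Bayes estimator} is the minimizer of the posterior expected risk:
\[
\hat h_D=h_{\hat P_D}.
\]

\begin{Assumption}[Envelope for the loss increments]
There is a pseudometric $\rho$ on $\mc{H}$ such that $\|\ell_h-\ell_{h'}\|_A\le\rho(h,h')$ for all $h,h'$.
\label{as:inc}
\end{Assumption}

There are two typical examples.
\begin{itemize}
\item If $|\ell_h(z)-\ell_{h'}(z)|\le L(z)\rho_0(h,h')$ and $PL^2\le\sigma^2$, we take $d=1$, $A=L^2/\sigma^2$ and $\rho=\sigma\rho_0$.
This covers $k$-means with bounded centers, and the square loss on a bounded class of functions with the supremum distance.
Both need only two moments of the data.
\item If $\mc{H}\subset\mbb{R}^d$, $z=(x,y)$ and $|\ell_h(z)-\ell_{h'}(z)|\le L(z)|x^\top(h-h')|$, we take $A=L^2xx^\top/\sigma^2$ and $\rho(h,h')=\sigma|h-h'|$.
Here $\sigma^2$ only has to bound the largest eigenvalue of $\mbb{E}[L^2XX^\top]$.
\end{itemize}

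\begin{Assumption}[Multi-scale Bernstein's condition]
The class $\mc{H}$ has a finite partition $(\mc{H}_i)_{i\in I}$ with the following property.
For each $i$ there are $B_i>0$, $\alpha_i\in(0,1]$ and $h_i^*\in\mc{H}$ with $R(h_i^*)=\gamma^*$ such that
\[
\rho(h,h_i^*)^2\le B_i[R(h)-\gamma^*]^{\alpha_i}\qquad\forall h\in\mc{H}_i.
\]
\label{as:bern}
\end{Assumption}

This is the condition of \cite{dinh,ho}, with the $L_2(P)$ distance between losses replaced by its upper bound $\rho$.
The two versions are equivalent when these distances are comparable.
The prior does not use the partition, the $B_i$ or the $\alpha_i$.

Let $\mc{B}(h,u)$ be the closed $\rho$-ball in $\mc{H}$ with center $h$ and radius $u$, and let $\mc{N}(v,\mc{B})$ be the smallest size of a $v$-net of a set $\mc{B}$.

\begin{Assumption}[Local entropy bound]
There is a nonincreasing function $\mc{C}:(0,\infty)\to[0,\infty)$ such that
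\[
\int_0^u\sqrt{\log\mc{N}(v,\mc{B}(h_i^*,u))}\,dv\le u\sqrt{\mc{C}(u)}\qquad\forall u>0,\ i\in I.
\]
\label{as:ent}
\end{Assumption}

For any subset of an $m$-dimensional normed space, $\mc{C}$ can be a constant of order $m$.
If $\log\mc{N}(v,\mc{H})\le v^{-\omega}$ with $\omega<2$, then $\mc{C}(u)$ can be of order $u^{-\omega}$.
We assume no convexity of the class, the loss or the risk.

Finally, a \emph{$k$-modification} of $D$ is a sample $\tilde D$ of size $n$ that differs from $D$ in at most $k$ places.
The case $k=0$ is the usual setting.
Throughout, $C_\epsilon$ and $c_\epsilon$ are positive constants that depend only on $\epsilon$.

\section{Sub-Gaussian concentration rates}
\label{sec:rates}

The analysis has two steps.

\paragraph{Step 1:} For one function $f$, we show that the predictive mean $\hat P_Df$ and a posterior draw $Qf$ have sub-Gaussian deviations around $Pf$.
The model is not dominated and $f$ has no exponential moments, so we do not use tests or Kullback--Leibler neighborhoods.
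We use a lower bound on the marginal likelihood and a log-concavity property of the gamma process.

\paragraph{Step 2:} Both quantities are linear in $f$.
We can therefore apply chaining to them as if the losses had light tails, and then localize on each piece of the Bernstein partition.

\subsection{Posterior concentration}

\begin{Theorem}[Posterior concentration]
Suppose that Assumptions \ref{as:mom} and \ref{as:prior} hold.
Let $\|f\|_A\le1$, $n\ge1$, $k\ge0$ and $t>0$.
With probability at least $1-e^{-t}$, every $k$-modification $\tilde D$ of $D$ satisfies
\begin{equation}
|\hat P_{\tilde D}f-Pf|\le(1+\epsilon)\sqrt{\frac{2t}{n}}+C_\epsilon\left(\sqrt{\frac{r+k}{n}}+\frac tn\right)
\label{eq:mean}
\end{equation}
and
\begin{equation}
\Pi_{\tilde D}\left(|Qf-Pf|>C_\epsilon\sqrt{\frac{r+k+t}{n}}\right)\le e^{-t}.
\label{eq:draw}
\end{equation}
\label{thm:post}
\end{Theorem}

The term $\sqrt{2t/n}$ is the deviation of an average of $n$ standard Gaussian variables.
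By \eqref{eq:second}, the left side of \eqref{eq:mean} never exceeds $3$.
Hence \eqref{eq:mean} also gives the bound $C_\epsilon\sqrt{(r+k+t)/n}$ for every $t$.

The full proof is in the Appendix.
To see the mechanism, take $d=1$ and $A=f^2$.
An observation with $f(Z_i)^2=y\gg n$ is compatible with the prior only if its weight in \eqref{eq:rep} is $\mc{O}(1/y)$.
This reduces the marginal likelihood by a factor of order $n/y$.
By Markov's inequality, $n/y$ also bounds the probability that the sample contains such an observation.
Thus the cost of discounting an outlier is balanced by its rarity.
The first lemma shows that this balance holds for any number of outliers and in all directions at once.

\begin{Lemma}[Marginal likelihood]
Let $A_0,\ldots,A_n$ be independent integrable positive semidefinite random matrices, let $\Lambda=\sum_i\mbb{E}A_i$, and let $U\succ\Lambda$ be deterministic.
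Let $E_0,\ldots,E_n$ be independent standard exponential variables, independent of the $A_i$.
Then
\[
\mbb{E}\left[\frac{1}{\mbb{P}\left(\sum_iE_iA_i\preceq U\mid A_0,\ldots,A_n\right)}\right]\le\exp\left\{2\tr\left[\Lambda(U-\Lambda)^{-1}\right]\right\}.
\]
\label{lem:evidence}
\end{Lemma}

The proof uses a barrier potential in the spirit of \cite{bss,sv}.
For $d=1$, the conditional probability is an unnormalized relative of Gaffke's test statistic \cite{gaffke}.

To use this lemma, we remove the normalization from the Dirichlet process.
Let $\mbb{G}_D$ be the law of
\[
\Gamma=E_0Q_0+\sum_{i=1}^nE_i\delta_{Z_i},
\]
which is the gamma process with shape measure $a_D=G+\sum_i\delta_{Z_i}$.
Its masses on disjoint sets are independent gamma variables.
Its total mass $T$ is $\mathrm{Gamma}(n+1)$ and is independent of $\Gamma/T\sim\DP_D$ \cite{ferguson}.
For $s>0$, define
\[
m_D(s)=\mbb{G}_D(\Gamma A\preceq sI_d),\qquad\mbb{G}_D^s=\mbb{G}_D(\,\cdot\mid\Gamma A\preceq sI_d),
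\]
and let $W_D^s$ be the mean of $\Gamma$ under $\mbb{G}_D^s$.
If $\tr(GA)<\infty$, then $m_D(s)>0$, because $T$ can be arbitrarily small.

\begin{Lemma}[Log-concavity]
Suppose that $\tr(GA)<\infty$, and fix a sample $D$ of size $n$ and $s>0$.
\begin{itemize}
\item[(a)] For every bounded measurable $\theta:\mc{Z}\to\mbb{R}$,
\begin{align*}
\mbb{G}_D\left[e^{-\Gamma(e^\theta-1)};\ \Gamma A\preceq sI_d\right]
&=e^{-a_D\theta}\,\mbb{G}_D\left(\Gamma(e^{-\theta}A)\preceq sI_d\right)\\
&\le m_D(s)\,e^{-W_D^s\theta}.
\end{align*}
\item[(b)] The function $x\mapsto\log m_D(e^x)$ is concave and nondecreasing.
Its derivative at $\log s$ is $n+1-W_D^s(\mc{Z})$.
\end{itemize}
\label{lem:concave}
\end{Lemma}

The argument is the one used for the (B)-inequality for unconditional convex sets \cite{cfm}.
We use part (a) in two ways.
For fixed data, it bounds the Laplace transform of the posterior.
For random data, it bounds $\exp(W_D^s\theta)$ by a likelihood ratio divided by a marginal likelihood, and Lemma \ref{lem:evidence} controls the expectation of this quotient.

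\subsection{Learning rates}

\begin{Theorem}[Learning rate]
Suppose that Assumptions \ref{as:mom}--\ref{as:ent} hold, and let $\tilde D$ be a $k$-modification of $D$, which may depend on $D$.
Let $t>0$, and let $\Delta>0$ satisfy
\begin{equation}
\Delta^{2-\alpha_i}\ge C_\epsilon B_i\,\frac{\mc{C}\left(\sqrt{B_i\Delta^{\alpha_i}}\right)+r+k+\log|I|+t}{n}\qquad\forall i\in I.
\label{eq:fixed}
\end{equation}
Then, with probability at least $1-e^{-t}$,
\[
R(\hat h_{\tilde D})\le\gamma^*+\Delta\qquad\text{and}\qquad\Pi_{\tilde D}\left(R(h_Q)>\gamma^*+\Delta\right)\le e^{-t}.
\]
\label{thm:rate}
\end{Theorem}

\begin{proof}
Let $Q$ be either $\hat P_{\tilde D}$ or a draw from $\Pi_{\tilde D}$, and let $\mbb{P}$ be the joint law of the data and $Q$.
Put $S(h,h')=(Q-P)(\ell_h-\ell_{h'})$.
By Theorem \ref{thm:post}, there is $C_1=C_1(\epsilon)$ such that
\begin{equation}
\mbb{P}\left(|S(h,h')|>C_1\rho(h,h')\sqrt{\frac{r+k+y}{n}}\right)\le2e^{-y}\qquad\forall y>0.
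\label{eq:link}
\end{equation}
Moreover, $|S(h,h')|\le3\rho(h,h')$ always holds, so $S$ is continuous.

Fix $i\in I$ and $u>0$.
For $l\ge1$, take a $2^{-l}u$-net of $\mc{B}(h_i^*,u)$ of minimal size $N_l$.
At level $0$, take $\{h_i^*\}$.
Link each point of level $l$ to a point of level $l-1$ within distance $2^{1-l}u$, and apply \eqref{eq:link} to this link with $y+l+\log N_l$ in place of $y$.
The total failure probability is at most $2e^{-y}$.
Assumption \ref{as:ent} gives $\sum_{l\ge1}2^{-l}\sqrt{\log N_l}\le2\sqrt{\mc{C}(u)}$.
Summing along the links and using continuity, we get
\begin{equation}
\sup_{h\in\mc{B}(h_i^*,u)}|S(h,h_i^*)|\le C_2u\sqrt{\frac{\mc{C}(u)+r+k+y}{n}}
\label{eq:chain}
\end{equation}
with probability at least $1-2e^{-y}$, where $C_2=C_2(\epsilon)$.

For $j\ge1$, let $\mc{H}_{ij}=\{h\in\mc{H}_i:2^{j-1}\Delta<R(h)-\gamma^*\le2^j\Delta\}$.
By Assumption \ref{as:bern}, this set lies in $\mc{B}(h_i^*,u)$ with $u^2=B_i(2^j\Delta)^{\alpha_i}$.
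Apply \eqref{eq:chain} to this ball with $y=2t+2+j+\log|I|$.
The failure probabilities sum over $i$ and $j$ to at most $e^{-2t}/2$.
Outside these failures, \eqref{eq:fixed} and the monotonicity of $\mc{C}$ give
\[
\sup_{h\in\mc{H}_{ij}}|S(h,h_i^*)|\le C_2\Delta\sqrt{\frac{2^j(3+j)}{C_\epsilon}}\le2^{j-2}\Delta,
\]
provided that the constant in \eqref{eq:fixed} is at least $32C_2^2$.
Every $h\in\mc{H}_{ij}$ then has $Q\ell_h-Q\ell_{h_i^*}>\Delta/2$, so it is not a minimizer.
Therefore
\[
\mbb{P}\left(R(h_Q)>\gamma^*+\Delta\right)\le e^{-2t}/2.
\]
Taking $Q=\hat P_{\tilde D}$, the first claim fails with probability at most $e^{-t}/2$.
Taking a posterior draw and using Markov's inequality, the same is true of the second claim.
\end{proof}

\begin{Corollary}
If, in addition, $\mc{C}$ is constant, then for all $n\ge1$ and $\delta\in(0,1)$,
\[
R(\hat h_{\tilde D})-\gamma^*\le\max_{i\in I}\left(C_\epsilon B_i\,\frac{\mc{C}+r+k+\log(|I|/\delta)}{n}\right)^{1/(2-\alpha_i)}
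\]
with probability at least $1-\delta$.
\label{cor:rate}
\end{Corollary}

No estimator with values in $\mc{H}$ has a better dependence on $n$, $\delta$ and $B_i$.
Indeed, take $\mc{H}=\{-a,a\}$, $\ell_h(z)=-zh$, $A(z)=z^2$, $\rho(h,h')=|h-h'|$, and $P=N(\pm\mu,1/2)$ with $0<\mu^2\le1/2$.
Choose $a$ so that $4a^2=B(2a\mu)^\alpha$.
Then Assumption \ref{as:bern} holds, and the wrong hypothesis has excess risk $2a\mu=(B\mu^2)^{1/(2-\alpha)}$.
Under one of the two signs, any estimator selects it with probability at least $\Phi(-\mu\sqrt{2n})$, where $\Phi$ is the standard normal distribution function.
For $e^{-n}\le\delta\le1/4$, this exceeds $\delta$ when $\mu^2$ is a small constant times $\log(1/\delta)/n$.

When the scale of the envelope is unknown, we replace the hard constraint by a penalty.
Let $\psi$ be any increasing bijection of $[0,\infty)$.
Consider the prior whose density with respect to $\DP(G)$ is proportional to $\exp\{-\psi(\|QA\|)\}$, and let $\Pi_D^\psi$ be its posterior.

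\begin{Corollary}[Unknown scale]
Suppose that Assumptions \ref{as:inc}--\ref{as:ent} hold with constant $\mc{C}$, and that $PA\preceq vI_d$ and $GA\preceq vI_d$ for some unknown $v>0$.
There are absolute constants $c,C>0$ such that the following holds.
Let $t>0$ satisfy $d+t\le cn$, and put
\[
K=\psi(2v)+22d+2t,\qquad\Delta=\max_{i\in I}\left(CB_i\,\psi^{-1}(K)\,\frac{\mc{C}+\log|I|+K}{n}\right)^{1/(2-\alpha_i)}.
\]
Then $\Pi_D^\psi(R(h_Q)>\gamma^*+\Delta)\le2e^{-t}$ with probability at least $1-2e^{-t}$.
\label{cor:scale}
\end{Corollary}

The proof is in the Appendix.
Thus a single prior gives the optimal power of $n$ for every $P$ under which the envelope is integrable.
The extra factor $\psi^{-1}(K)$ can grow as slowly in $t$ as we wish, at the price of a larger constant $\psi(2v)$.

\section{Optimality of Bayesian linear regression}
\label{sec:reg}

We now return to the example of \cite{ho}, with bounded covariates and coefficients.
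Fix $M\ge1$ and $\sigma>0$.
Let $\mc{H}=\{u\in\mbb{R}^d:|u|\le M\}$ and $\ell_u(x,y)=(y-x^\top u)^2$.
Let $\mc{P}$ be the class of distributions on $\mc{Z}=\{|x|\le M\}\times\mbb{R}$ such that $\mbb{E}Y^2<\infty$ and, for some $u_0\in\mc{H}$,
\begin{gather*}
Y=X^\top u_0+\xi,\qquad\mbb{E}[\xi X]=0,\\
\mbb{E}[\xi^2XX^\top]\preceq\sigma^2\Sigma,\qquad\Sigma:=\mbb{E}[XX^\top]\succeq M^{-2}I_d.
\end{gather*}
The errors may be asymmetric and may depend on $X$.
Student errors with any $q>2$ degrees of freedom are allowed in every dimension, with $\sigma^2=q/(q-2)$.

The prior expresses the same variance bound in terms of the residuals.
Let $\mc{R}$ be the set of distributions $Q$ with $QY^2<\infty$ for which some minimizer $u_Q\in\mc{H}$ of $Q\ell_u$ satisfies
\[
Q\left[(Y-X^\top u_Q)^2XX^\top\right]\preceq(1+\epsilon)\sigma^2\,Q[XX^\top].
\]
This is a closed condition on finitely many moments of $Q$.
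Fix any $G\in\mc{P}$, and take as prior $\DP(G)$ conditioned on $\mc{R}$.
Let $\hat u$ minimize the posterior expected risk over $\mc{H}$.

\begin{Theorem}
There is $c=c(\epsilon,d,M,\sigma)>0$ such that, for every $P\in\mc{P}$ and every $t>0$ with $1+t\le cn$,
\[
\sqrt{R(\hat u)-R(u_0)}\le(1+2\epsilon)\,\sigma\sqrt{\frac{2t}{n}}+C_\epsilon\,\sigma\sqrt{\frac dn}
\]
with probability at least $1-e^{-t}$.
\label{thm:reg}
\end{Theorem}

The proof is in the Appendix.
The excess risk is thus of order $\sigma^2(d+\log(1/\delta))/n$, and $M$ affects only the range of validity.

For comparison, consider the Gaussian-likelihood posterior of \cite{ho} with $X\equiv1$, $u_0=0$, a uniform prior and Student errors.
It is a truncated normal distribution centered at the sample mean.
The sample mean exceeds $M$ with probability of order $n^{1-q}$, and the excess risk is then of order one.
At the same confidence level, Theorem \ref{thm:reg} gives $\mc{O}(\log n/n)$.

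\paragraph{Lower bound}
The leading constant $\sqrt2$ cannot be reduced.
Fix an admissible design, take independent $N(0,\sigma^2)$ errors, and let $u_0=\pm a\Sigma^{-1/2}e_1$ with $0<a\le1$.
Since $R(u)-R(u_0)=|\Sigma^{1/2}(u-u_0)|^2$, every $u$ has excess risk at least $a^2$ under one of the two signs.
Given the design, the average error of any test of the sign is at least $\Phi(-a\sqrt{V}/\sigma)$, where $V=\sum_i(e_1^\top\Sigma^{-1/2}X_i)^2$ has mean $n$.
This expression is convex in $V$.
Hence, under one of the signs, any estimator has excess risk at least $a^2$ with probability at least $\Phi(-a\sqrt n/\sigma)$.
It remains to recall that $\Phi^{-1}(1-e^{-t})\sim\sqrt{2t}$ as $t\to\infty$.

\section{Discussions and Conclusions}

Heavy tails do not put Bayesian learning at a disadvantage, provided that the prior expresses what is known about them.
A second moment bound, imposed on a Dirichlet process, makes the posterior discount outliers by the right amount for all confidence levels at once.
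The constraint also leaves the usual asymptotics unchanged.
Under Assumptions \ref{as:mom} and \ref{as:prior}, the law of large numbers gives $\DP_D(\mc{M}_{1+\epsilon})\to1$ in probability.
Thus $\Pi_D$ merges in total variation with $\DP_D$ and inherits its Bernstein--von Mises theorem \cite{ray}.

Several questions remain.
First, although we need far fewer moments than \cite{ho} and no convexity, Assumption \ref{as:inc} requires an envelope for the increments of the loss.
It would be interesting to find a natural prior that needs only a separate variance bound for each increment.
Second, the constants $C_\epsilon$ are large, and we identify the sharp constant only for the term that involves the confidence level.
Finally, given $Q_0$, the posterior weights in \eqref{eq:rep} are uniform on a convex body described by one matrix inequality.
This suggests sampling by standard random walks, whose cost we have not analyzed.

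\appendix

\section{Detailed proofs}

Throughout the Appendix, we write
\[
N=n+1,\qquad b=1+\epsilon,\qquad\eta=10^{-5}\epsilon^3.
\]
We use two standard facts about $T\sim\mathrm{Gamma}(a)$: we have $\mbb{P}(T\le a)\ge1/2$, and $\mbb{P}(T\le a-y)\le e^{-y^2/(2a)}$ for $y\ge0$.

\begin{Lemma}
Let $\phi:\mc{Z}\to\mbb{R}^m$ be $G$-integrable and let $\zeta>0$.
Then $\DP_D(|Q\phi-G\phi|<\zeta)>0$ for every sample $D$, including the empty one.
\label{lem:support}
\end{Lemma}

\begin{proof}
By stick breaking \cite{seth}, for any $J$ we can write $Q_0=\sum_{j\le J}p_j\delta_{Z_j'}+(1-\sum_jp_j)Q_0'$.
Here the $Z_j'\sim G$, the measure $Q_0'\sim\DP(G)$ and the vector $p$ are independent, and $p$ has a positive density on $\{p_j>0,\ \sum_jp_j<1\}$.
For large $J$, the event $|J^{-1}\sum_j\phi(Z_j')-G\phi|<\zeta$ has positive probability.
Condition on such $Z_j'$ and on $Q_0'$, for which $Q_0'|\phi|<\infty$ almost surely.
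Then $|Q\phi-G\phi|<\zeta$ whenever all $p_j$ are close enough to $1/J$ and the weight $w_0$ in \eqref{eq:rep} is close enough to $1$.
This has positive probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:evidence}]
We use induction on the number of matrices.
With no matrices, both sides equal $1$.
For the inductive step, put
\[
\Lambda_0=\mbb{E}A_0,\qquad\Lambda'=\Lambda-\Lambda_0,\qquad F=U-\Lambda',
\]
so that $F-\Lambda_0=U-\Lambda\succ0$.
Condition on $A_0$, and let $g=\tr(F^{-1}A_0)$.
For $0\le x<1/g$ we have $F-xA_0\succ0$, and we define
\begin{align*}
p(x)&=\mbb{P}\Big(\sum_{i\ge1}E_iA_i\preceq U-xA_0\ \Big|\ A_0,\ldots,A_n\Big),\\
\varphi(x)&=\exp\left\{-2\tr\left[\Lambda'(F-xA_0)^{-1}\right]\right\}.
\end{align*}
The induction hypothesis says that $\mbb{E}[1/p(x)\mid A_0]\le1/\varphi(x)$.
Let $\pi$ be the conditional probability in the lemma.
Then $\pi\ge\int_0^{1/g}e^{-x}p(x)\,dx$, so the Cauchy--Schwarz inequality gives
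\[
\frac1\pi\left(\int_0^{1/g}e^{-x}\varphi(x)\,dx\right)^2\le\int_0^{1/g}e^{-x}\frac{\varphi(x)^2}{p(x)}\,dx.
\]
Taking conditional expectations, we obtain
\begin{equation}
\mbb{E}[1/\pi\mid A_0]\le\left(\int_0^{1/g}e^{-x}\varphi(x)\,dx\right)^{-1}.
\label{eq:cs}
\end{equation}

Substitute $y=x/(1-gx)$.
Then $x\le y$ and $dx/dy=(1+gy)^{-2}\ge e^{-2gy}$.
The eigenvalues of $F^{-1/2}A_0F^{-1/2}$ lie in $[0,g]$, so
\[
(F-xA_0)^{-1}\preceq F^{-1}+yF^{-1}A_0F^{-1}.
\]
With $\beta=\tr(\Lambda'F^{-1}A_0F^{-1})$, the integral in \eqref{eq:cs} is therefore at least
\[
e^{-2\tr(\Lambda'F^{-1})}\int_0^\infty e^{-(1+2\beta+2g)y}\,dy=\frac{e^{-2\tr(\Lambda'F^{-1})}}{1+2\beta+2g}.
\]
Both $\beta$ and $g$ are linear in $A_0$.
We average over $A_0$ and then use $1+z\le e^z$ to get
\[
\mbb{E}[1/\pi]\le\exp\left\{2\tr\left[\Lambda'(F^{-1}+F^{-1}\Lambda_0F^{-1})\right]+2\tr(\Lambda_0F^{-1})\right\}.
\]
Since $F^{-1}\preceq F^{-1}+F^{-1}\Lambda_0F^{-1}\preceq(F-\Lambda_0)^{-1}$, the exponent is at most $2\tr[\Lambda(U-\Lambda)^{-1}]$.
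\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
For $\lambda\in\mbb{R}$, let
\[
H(\lambda)=\mbb{G}_D\left[e^{-\Gamma(e^{\lambda\theta}-1)};\ \Gamma A\preceq sI_d\right].
\]
We claim that $H$ is log-concave and that
\begin{equation}
H(\lambda)=e^{-\lambda a_D\theta}\,\mbb{G}_D\left(\Gamma(e^{-\lambda\theta}A)\preceq sI_d\right).
\label{eq:scaling}
\end{equation}

Suppose first that $A$ and $\theta$ take constant values $A_j$ and $\theta_j$ on the cells of a finite partition.
Discard the cells of zero $a_D$-mass, and let $a_j$ be the masses of the others.
Writing the $\Gamma$-mass of cell $j$ as $e^{x_j}$, we see that $H(\lambda)$ is a constant multiple of
\[
\int\exp\Big\{\sum_j\left(a_jx_j-e^{x_j+\lambda\theta_j}\right)\Big\}\,\mathbf{1}\Big\{\sum_je^{x_j}A_j\preceq sI_d\Big\}\,dx.
\]
The set in the indicator is convex, because $x\mapsto\sum_je^{x_j}v^\top A_jv$ is convex for every $v$.
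Hence the integrand is log-concave in $(x,\lambda)$.
Pr\'ekopa's theorem \cite{prekopa} states that marginals of log-concave functions are log-concave, so $H$ is log-concave.
The shift $x_j\mapsto x_j-\lambda\theta_j$ gives \eqref{eq:scaling}.

In general, approximate $\theta$ uniformly by simple functions, and approximate $A$ in $L_1(a_D)$ by simple positive semidefinite maps.
Since $\Gamma$ has mean $a_D$, the corresponding integrals against $\Gamma$ converge in probability.
The variables $\|\Gamma A\|$ and $\|\Gamma(e^{-\lambda\theta}A)\|$ have no atom at $s$, as each is the product of $T$ and an independent variable.
The exponential factors are bounded by $e^{(1-c)T}$ for some $c>0$, which is integrable.
Both sides of \eqref{eq:scaling} therefore converge, and the claim follows.

Differentiation under the expectation gives $(\log H)'(0)=-W_D^s\theta$.
By concavity, $H(1)\le H(0)e^{-W_D^s\theta}$, which proves (a).
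For $\theta\equiv1$, identity \eqref{eq:scaling} reads $H(\lambda)=e^{-N\lambda}m_D(se^\lambda)$, which proves (b).
\end{proof}

The next lemma contains the two sub-Gaussian bounds for the conditioned gamma process.

\begin{Lemma}
Let $\|f\|_A\le1$ and $\tr(GA)<\infty$.
\begin{itemize}
\item[(a)] For every sample $D$, every $s>0$ and every $\lambda\in\mbb{R}$,
\[
\mbb{G}_D^s\left[e^{\lambda(\Gamma f-W_D^sf)}\right]\le e^{s\lambda^2/2}.
\]
\item[(b)] Suppose that $PA\preceq I_d$, $\tr(GA)\le\eta n$ and $s\ge bN$, and let $r$ be any number with $r\ge1+\tr(PA)$.
For $D\sim P^n$ and $|\lambda|\le1$,
\[
\mbb{E}\,e^{\lambda W_D^s(f-Pf)}\le\exp\left\{\frac{(s+2\eta n)\lambda^2}{2}+\frac{6r}{\epsilon}\right\}.
\]
\end{itemize}
\label{lem:subg}
\end{Lemma}

\begin{proof}
Clipping $f$ does not increase $\|f\|_A$, so by Fatou's lemma we may assume that $f$ is bounded.
Write $W=W_D^s$ and $u=\lambda f$.
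We use Delyon's inequality \cite{delyon}:
\begin{equation}
\log(1+x+x^2/3)\ge x-x^2/6\qquad\forall x\in\mbb{R}.
\label{eq:delyon}
\end{equation}
It holds because $1+x+x^2/3\ge1/4$, and the difference of the two sides vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$.

(a) Take $\theta=\log(1-u+u^2/3)$ in Lemma \ref{lem:concave}(a).
By \eqref{eq:delyon}, $-\theta\le u+u^2/6$, so
\[
\mbb{G}_D^s\left[e^{\Gamma u-\Gamma u^2/3}\right]\le e^{Wu+Wu^2/6}.
\]
By \eqref{eq:second}, both $\Gamma u^2$ and $Wu^2$ are at most $s\lambda^2$, and (a) follows.

(b) Let $z=P(1+u+u^2/3)\in[1/4,7/3]$ and $\theta=\log(1+u+u^2/3)-\log z$.
Then $P_\theta=e^\theta P$ is a probability measure, and $e^{-\theta}\le10$.
Lemma \ref{lem:concave}(a) and $m_D(s)\le1$ give
\[
e^{W\theta}\le\frac{e^{G\theta}\prod_ie^{\theta(Z_i)}}{\mbb{G}_D(\Gamma(e^{-\theta}A)\preceq sI_d)}.
\]
The product changes the law of the sample from $P^n$ to $P_\theta^n$.
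Therefore
\[
\mbb{E}\,e^{W\theta}\le e^{G\theta}\,\mbb{E}_{D\sim P_\theta^n}\left[\frac{1}{\mbb{G}_D(\Gamma(e^{-\theta}A)\preceq sI_d)}\right].
\]
Under $P_\theta$, the matrices $A_i=(e^{-\theta}A)(Z_i)$ have mean $PA$.
The matrix $A_0=Q_0(e^{-\theta}A)$ has mean at most $10\,GA$.
The sum $\Lambda$ of these means thus satisfies $\Lambda\preceq(1+\epsilon/2)nI_d$ and $\tr\Lambda\le nr$.
By Jensen's inequality over $Q_0$ and Lemma \ref{lem:evidence} with $U=sI_d$, the last expectation is at most $e^{4r/\epsilon}$.
Also,
\[
G\theta\le\log4+G(|u|+u^2/3)\le2+Gu^2\le2+\eta n\lambda^2.
\]
Finally, $\log z\le\lambda Pf+\lambda^2/3$, and $W(\mc{Z})\le N\le s$ by Lemma \ref{lem:concave}(b).
Hence \eqref{eq:delyon} gives
\[
W\theta\ge\lambda Wf-\frac{s\lambda^2}{6}-W(\mc{Z})\left(\lambda Pf+\frac{\lambda^2}{3}\right)\ge\lambda W(f-Pf)-\frac{s\lambda^2}{2}.
\]
Combining these bounds with $2\le2r/\epsilon$ proves (b).
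\end{proof}

We now transfer these bounds to the Dirichlet process.
For later use in regression, we allow the conditioning set to differ slightly from $\mc{M}_b$.
Call a measurable set $\mc{S}$ of distributions \emph{admissible} for $\tilde D$ if
\[
\mc{S}\subset\mc{M}_{b+\eta}\qquad\text{and}\qquad\DP_{\tilde D}(\mc{S})\ge\tfrac12\DP_{\tilde D}(\mc{M}_{b-\eta}).
\]

\begin{Lemma}
Suppose that $PA\preceq I_d$ and $\|f\|_A\le1$.
Let $r\ge1+\tr(PA)$, $k\ge0$ and $t>0$ satisfy $r+k+t+\tr(GA)\le c_\epsilon n$.
With probability at least $1-e^{-t}$, both of the following hold.
\begin{itemize}
\item[(a)] $\DP_D(\mc{M}_{b-\eta})\ge e^{-t-11r/\epsilon}$.
\item[(b)] For every $k$-modification $\tilde D$ and every $\mc{S}$ admissible for $\tilde D$, inequalities \eqref{eq:mean} and \eqref{eq:draw} hold with $\DP_{\tilde D}(\cdot\mid\mc{S})$ and its mean in place of $\Pi_{\tilde D}$ and $\hat P_{\tilde D}$.
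\end{itemize}
\label{lem:transfer}
\end{Lemma}

\begin{proof}
Put $t_1=t+2$, $\kappa=t_1+8r/\epsilon$, and
\[
s_0=(1+\epsilon/2)N,\qquad s_1=(b-4\eta)N,\qquad s=(b+\eta)N\le3N.
\]
We choose $c_\epsilon$ so small that $\tr(GA)\le\eta n$, $k\le\eta N/2$ and $\kappa+\log2\le\eta^2N/8$.

\emph{The good event.}
The matrix $nPA+GA$ has norm at most $(1+\eta)n\le s_0-\epsilon n/4$ and trace at most $nr$.
Lemma \ref{lem:evidence} and Jensen's inequality over $Q_0$ give $\mbb{E}[1/m_D(s_0)]\le e^{8r/\epsilon}$.
We apply Markov's inequality to this bound, and to Lemma \ref{lem:subg}(b) with $\lambda=\pm\sqrt{2\kappa/((b+3\eta)N)}$.
With probability at least $1-3e^{-t_1}\ge1-e^{-t}$,
\begin{equation}
m_D(s_0)\ge e^{-\kappa},\qquad|W_D^s(f-Pf)|\le\sqrt{2(b+3\eta)N\kappa}.
\label{eq:good}
\end{equation}
From now on, $D$ is a fixed sample satisfying \eqref{eq:good}.

Every subsample $D_0$ of $D$ has $m_{D_0}(s_0)\ge m_D(s_0)\ge e^{-\kappa}$.
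Moreover, $m_{D_0}\le1$ and $\log(s_1/s_0)\ge\epsilon/5$.
By Lemma \ref{lem:concave}(b), the slope of $x\mapsto\log m_{D_0}(e^x)$ is thus at most $5\kappa/\epsilon$ for $x\ge\log s_1$.
Since $\log(s/s_1)\le5\eta$, we obtain
\begin{equation}
m_{D_0}(s_1)\ge e^{-25\eta\kappa/\epsilon}m_{D_0}(s),\qquad0\le N-W_D^s(\mc{Z})\le5\kappa/\epsilon.
\label{eq:slope}
\end{equation}

\emph{A lower bound on the normalizing constant.}
Let $D_0$ consist of $n-k$ observations common to $D$ and $\tilde D$.
Under $\mbb{G}_{\tilde D}$ we have $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'\sim\mbb{G}_{D_0}$ and $\Gamma''$ puts independent exponential weights on the other $k$ points.
Let $T'$ and $T''$ be their total masses, and let $g(y)=\mbb{P}(\Gamma''A\preceq yI_d)>0$.
Rescaling the $k$ exponential weights shows that
\begin{equation}
g(\eta N)\ge(\eta/3)^kg(s),\qquad\mbb{E}\left[e^{T''/2};\ \Gamma''A\preceq sI_d\right]=2^kg(s/2)\le2^kg(s).
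\label{eq:out}
\end{equation}
Consider the event
\[
\mc{E}_0=\left\{\Gamma'A\preceq s_1I_d,\ \ T'\ge(1-\eta)N,\ \ \Gamma''A\preceq\eta NI_d\right\}.
\]
On $\mc{E}_0$ we have $\|\Gamma A\|\le(b-3\eta)N\le(b-\eta)T$, so that $\Gamma/T\in\mc{M}_{b-\eta}$.
Since $T'\sim\mathrm{Gamma}(N-k)$,
\[
\mbb{P}(T'<(1-\eta)N)\le e^{-\eta^2N/8}\le\tfrac12e^{-\kappa}\le\tfrac12m_{D_0}(s_1).
\]
Put $J=\log8+k\log(3/\eta)+25\eta\kappa/\epsilon$.
By \eqref{eq:slope} and \eqref{eq:out},
\begin{equation}
\DP_{\tilde D}(\mc{M}_{b-\eta})\ge\mbb{G}_{\tilde D}(\mc{E}_0)\ge\tfrac12m_{D_0}(s_1)g(\eta N)\ge4e^{-J}m_{D_0}(s)g(s).
\label{eq:norm}
\end{equation}
The same argument with $k=0$ gives $\DP_D(\mc{M}_{b-\eta})\ge e^{-\kappa}/2$, which proves (a).

\emph{Comparison with the gamma process.}
Let $\nu$ be $\mbb{G}_{\tilde D}$ conditioned on
\[
\mc{E}=\{\Gamma/T\in\mc{S},\ T\le N\}.
\]
Because $T$ is independent of $Q=\Gamma/T$, the law of $Q$ under $\nu$ is $\DP_{\tilde D}(\cdot\mid\mc{S})$.
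By admissibility and \eqref{eq:norm}, $\mbb{G}_{\tilde D}(\mc{E})\ge e^{-J}m_{D_0}(s)g(s)$.
On $\mc{E}$, both $\Gamma'A$ and $\Gamma''A$ are at most $sI_d$.
Hence the law of $(\Gamma',\Gamma'')$ under $\nu$ is at most $e^J$ times the product of $\mbb{G}_{D_0}^s$ and the law of $\Gamma''$ given $\Gamma''A\preceq sI_d$.
Lemma \ref{lem:subg}(a) and \eqref{eq:out} now give
\[
\nu\left[e^{\lambda(\Gamma'f-W_{D_0}^sf)}\right]\le e^{J+s\lambda^2/2}\quad\forall\lambda\in\mbb{R},\qquad\nu\left[e^{T''/2}\right]\le e^{2J}.
\]
Also, $|\Gamma''f|\le\sqrt{sT''}$ on $\mc{E}$, by the Cauchy--Schwarz inequality.
Jensen's and Markov's inequalities then yield
\begin{gather}
\left|\nu[\Gamma f]-W_{D_0}^sf\right|\le4\sqrt{sJ},
\label{eq:comp1}\\
\nu\left(|\Gamma f-W_{D_0}^sf|>4\sqrt{s(J+t_1)}\right)\le3e^{-t_1}.
\label{eq:comp2}
\end{gather}
We can repeat this argument with $D$ in place of $\tilde D$, with the same $D_0$, and with the event $\{\Gamma A\preceq sI_d\}\supset\mc{E}_0$ in place of $\mc{E}$.
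The conditional law is then $\mbb{G}_D^s$, so
\begin{equation}
|W_D^sf-W_{D_0}^sf|\le4\sqrt{sJ}.
\label{eq:comp3}
\end{equation}

\emph{Conclusion.}
We have the identity
\begin{multline*}
N(Qf-Pf)=(N-T)Qf+(\Gamma f-W_{D_0}^sf)+(W_{D_0}^sf-W_D^sf)\\
+W_D^s(f-Pf)-(N-W_D^s(\mc{Z}))Pf.
\end{multline*}
Under $\nu$, we have $|Qf|\le2$ and $N-T\ge0$, with $\nu[N-T]\le\mbb{E}|N-T|\le\sqrt N$.
Taking expectations and using \eqref{eq:good}, \eqref{eq:slope}, \eqref{eq:comp1} and \eqref{eq:comp3}, we get
\[
N\left|\nu[Qf]-Pf\right|\le2\sqrt N+8\sqrt{3NJ}+\sqrt{2(b+3\eta)N\kappa}+5\kappa/\epsilon.
\]
Now $\kappa\le t+10r/\epsilon$ and $J\le25\eta t/\epsilon+C_\epsilon(r+k)$.
By subadditivity of the square root and $r\le N$, the right side is at most
\[
\left(\sqrt{2400\eta/\epsilon}+\sqrt{b+3\eta}\right)\sqrt{2Nt}+C_\epsilon\left(\sqrt{N(r+k)}+t\right).
\]
The first bracket is at most $1+\epsilon$, which proves \eqref{eq:mean}.

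For \eqref{eq:draw}, we use \eqref{eq:comp2} and $\nu(N-T>\sqrt{2Nt_1})\le2e^{-t_1}$.
Outside a set of $\nu$-probability at most $5e^{-t_1}\le e^{-t}$, each of the five terms in the identity has absolute value at most $C_\epsilon\sqrt{N(r+k+t)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:post}]
If $2(r+k+t)\le c_\epsilon n$, we apply Lemma \ref{lem:transfer} with $\mc{S}=\mc{M}_b$, which is always admissible.
Otherwise, both claims hold for a large enough $C_\epsilon$, because $|Qf-Pf|\le3$ for all $Q\in\mc{M}_b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scale}]
Apply Lemma \ref{lem:transfer}(a) to the envelope $A/v$, with $\epsilon=1$, $k=0$ and $r=d+1$.
With probability at least $1-e^{-t}$,
\[
\int e^{-\psi(\|QA\|)}\,\DP_D(dQ)\ge e^{-\psi(2v)-t-22d}=e^{t-K}.
\]
Let $w=\psi^{-1}(K)\ge2v$.
On this event, $\Pi_D^\psi(\|QA\|>w)\le e^{-t}$, and the restriction of $\Pi_D^\psi$ to $\mc{M}_w$ is at most $e^{K-t}\DP_D(\cdot\mid\mc{M}_w)$.

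The measure $\DP_D(\cdot\mid\mc{M}_w)$ is the posterior of Section \ref{sec:math} for $\epsilon=1$ and the envelope $2A/w$.
For this envelope, Assumptions \ref{as:mom}--\ref{as:ent} hold with the pseudometric $\sqrt{w/2}\,\rho$, the constants $wB_i/2$ and the same $\mc{C}$.
The effective dimension is at most $2d+1\le K$.
By Theorem \ref{thm:rate} with $K$ in place of $t$, we have $\DP_D(R(h_Q)>\gamma^*+\Delta\mid\mc{M}_w)\le e^{-K}$ with probability at least $1-e^{-K}\ge1-e^{-t}$.
Adding the contributions of $\mc{M}_w$ and its complement completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Fix $P\in\mc{P}$, and regard $\xi=Y-X^\top u_0$ as a function on $\mc{Z}$.
Define
\[
\tilde X=\Sigma^{-1/2}X,\qquad\Psi=\xi\tilde X/\sigma,\qquad A=\Psi\Psi^\top.
\]
This envelope depends on $P$, but it is used only in the analysis.
We have $|\tilde X|\le M^2$, $P\Psi=0$, $P[\tilde X\tilde X^\top]=I_d$ and $PA\preceq I_d$.
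All distributions below are understood to have $QY^2<\infty$, which holds $\DP_D$-almost surely.

Let $K$ denote constants depending only on $d,M,\sigma$.
The residual $\xi_Q=Y-X^\top u_Q$ differs from $\xi$ by at most $2M^2$.
Hence $\tr(QA)\le K$ on $\mc{R}\cup\mc{M}_b$.
In particular, $\tr(GA)\le K$, since $G\in\mc{R}$.
For any $Q$, the first-order condition for $u_Q$ on the convex set $\mc{H}$ is $Q[\xi_QX^\top(u_0-u_Q)]\le0$.
It implies that
\begin{equation}
\lambda_{\min}\left(Q[\tilde X\tilde X^\top]\right)\,|\Sigma^{1/2}(u_Q-u_0)|\le\sigma|Q\Psi|.
\label{eq:foc}
\end{equation}

\emph{Near $P$, the set $\mc{R}$ is close to $\mc{M}_b$.}
For $0<\zeta\le\epsilon/20$, let
\[
\mc{U}=\left\{Q:|Q\Psi|\le\zeta,\ \|Q[\tilde X\tilde X^\top]-I_d\|\le\zeta\right\}.
\]
Let $Q\in\mc{U}$ and $A_Q=\xi_Q^2\tilde X\tilde X^\top/\sigma^2$.
By \eqref{eq:foc}, $|\xi_Q-\xi|\le2\sigma M^2\zeta$ everywhere.
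Minkowski's inequality, applied in each direction, gives
\[
\left|\,\|QA_Q\|^{1/2}-\|QA\|^{1/2}\right|\le3M^2\zeta.
\]
The inequality defining $\mc{R}$ is $QA_Q\preceq b\,Q[\tilde X\tilde X^\top]$.
It follows from $\|QA_Q\|\le b(1-\zeta)$, and it implies $\|QA_Q\|\le b(1+\zeta)$.
We can therefore fix $\zeta=\zeta(\epsilon,M)$ such that
\begin{equation}
\mc{M}_{b-\eta}\cap\mc{U}\subset\mc{R}\cap\mc{U}\subset\mc{M}_{b+\eta}.
\label{eq:sandwich}
\end{equation}
In the case $P=G$, this inclusion and Lemma \ref{lem:support} show that $\DP_D(\mc{R})>0$ for all $D$.
Thus the prior and the posterior are well defined.

\emph{Distributions far from $P$ are negligible.}
Let $\mc{F}=(\mc{R}\cup\mc{M}_b)\setminus\mc{U}$.
If $Q\in\mc{F}$, then some entry $\phi$ of $\Psi$ or of $\tilde X\tilde X^\top$ has $|Q\phi-P\phi|>\zeta/d$, while $Q\phi^2$ and $P\phi^2$ are at most $K$.
Let $\bar\phi$ be $\phi$ clipped at $\pm4Kd/\zeta$.
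Clipping changes each of the two means by at most $\zeta/(4d)$.
Hence $Qg>0$ for one of the at most $4d^2$ bounded functions $g=\pm(\bar\phi-P\bar\phi)-\zeta/(2d)$.
For $0<\lambda\le1/(2\|g\|_\infty)$, Chernoff's bound gives
\[
\mbb{E}\,\mbb{G}_D(\Gamma g>0)\le2\left[P\frac{1}{1-\lambda g}\right]^n\le2\exp\left\{-\frac{n\lambda\zeta}{2d}+2n\lambda^2\|g\|_\infty^2\right\}.
\]
Choosing $\lambda$ small, we find $c_1=c_1(\epsilon,d,M,\sigma)>0$ such that
\begin{equation}
\mbb{E}\,\DP_D(\mc{F})\le8d^2e^{-c_1n}.
\label{eq:far}
\end{equation}

\emph{Conclusion.}
Let $\mc{V}$ be an $(\epsilon/10)$-net of the unit sphere with $|\mc{V}|\le(30/\epsilon)^d$, and put $t'=t+\log(2|\mc{V}|)$.
We take the constant $c$ in the theorem small enough for all the steps below; note that $1+t\le cn$ also forces $n\ge1/c$.
Apply Lemma \ref{lem:transfer} to each $f=v^\top\Psi$ with $v\in\mc{V}$, with $k=0$, $r=d+1$ and $t'$ in place of $t$.
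Also apply Markov's inequality to \eqref{eq:far}.
With probability at least $1-e^{-t}$, all the conclusions of the lemma hold and
\[
\DP_D(\mc{F})\le16d^2e^{t-c_1n}\le e^{-c_1n/2}\,\DP_D(\mc{M}_{b-\eta}).
\]
By \eqref{eq:sandwich}, the set $\mc{S}=\mc{R}\cap\mc{U}$ is then admissible for $D$, and $\mc{R}\setminus\mc{S}$ has posterior mass at most $2e^{-c_1n/2}$.

Let $\hat P$ be the predictive distribution, and let $\hat P_{\mc{S}}$ be the mean of $\DP_D(\cdot\mid\mc{S})$.
Since $|Q\Psi|\le K$ on $\mc{R}$ and $\mc{S}\subset\mc{U}$, we have
\[
|\hat P\Psi|\le|\hat P_{\mc{S}}\Psi|+n^{-1/2},\qquad\lambda_{\min}\left(\hat P[\tilde X\tilde X^\top]\right)\ge1-\frac{\epsilon}{10}.
\]
By Lemma \ref{lem:transfer}(b), and because $C_\epsilon t'/n\le(\epsilon/10)\sqrt{2t'/n}$ for small $c$,
\[
\left(1-\frac{\epsilon}{10}\right)|\hat P_{\mc{S}}\Psi|\le\max_{v\in\mc{V}}v^\top\hat P_{\mc{S}}\Psi\le(1+1.1\epsilon)\sqrt{\frac{2t}{n}}+C_\epsilon\sqrt{\frac dn}.
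\]
Finally, apply \eqref{eq:foc} to $Q=\hat P$, for which $u_Q=\hat u$.
The theorem follows from $R(\hat u)-R(u_0)=|\Sigma^{1/2}(\hat u-u_0)|^2$ and $(1+1.1\epsilon)(1-\epsilon/10)^{-2}\le1+2\epsilon$.
\end{proof}

\end{document}
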